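# Stability for all lengths is undecidable for chains and rings of slope-restricted neural modules

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate of fixed size can prove that all chains and rings built from a neural module are stable for all activations in a slope sector. This paper shows that no such method can be complete or have bounded conservatism when the module dimension is part of the data. The activations are time-invariant and may differ between neurons. For any rational sector, any rational delay bound and any rational $\Lambda>1$, a deterministic set of Wang tiles is converted into a Hopfield module with rational weights. If the tiles do not tile the plane, all lengths share a decay rate and an $L_2$-gain bound for coupling strengths in $[0,\Lambda]$. If they tile it only aperiodically, each network is exponentially stable on that range, but the gains at unit coupling are unbounded in the length. If they tile it periodically, some ring is not globally asymptotically stable at unit coupling. Hence stability of the whole family and the existence of a common gain are undecidable, and the largest safe coupling cannot be approximated within any constant factor.

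## 1 Introduction

When a network is assembled from copies of one module, a single guarantee should cover every number of copies. İşcanlı [1] obtains such guarantees for delayed neural modules with slope-restricted activations. One linear matrix inequality (LMI) on a cell, together with local conditions, proves stability and a common $L_2$ gain for all open chains and even rings. In the example of [1], the certified coupling reaches up to 92% of an outer bound given by unstable linear members of the model class. That work also raises the question of what any certificate for the class could achieve.

One might expect richer functionals and larger families of unstable members to close the remaining gap. This paper shows that, in general, they cannot even reduce it to a constant factor.

The proof makes a chain check a tiling, with the module index as one coordinate and time as the other. Simulating tiles with chosen activations is the easier half. The difficulty is to prove stability for *all* activations when no tiling exists. Every connection passes through an unknown function, so any part of the computation can be distorted, or switched off if the sector contains zero. We construct a module in which every persistent motion encodes a correct tiling, whatever the activations are.

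The contributions hold for every fixed rational sector and delay bound, with the module dimension part of the input.

1. A reduction (Theorem 1) under which the absence of tilings, aperiodic tilings and periodic tilings give, respectively, uniform stability, stability without a common gain, and a ring with a persistent oscillation.
2. Undecidability of both certification problems of [1], with an arbitrarily large gap in the coupling strength (Corollary 1).
3. Unbounded conservatism of every sound and checkable stability certificate, and the absence of a computable bound on the first unstable length (Corollary 2).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 builds the module, Section 5 states the results and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Related work

### 2.1 Certificates and their conservatism

Conditions of the size of one subsystem are known for linear arrays [2] and for the present class [1]. The exactness result of [1] concerns its own functional with repeated variables. Kharitenko [3] shows that the O'Shea–Zames–Falb test misses some absolutely stable Lur'e systems. The obstruction proved here applies to all checkable tests at once.

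### 2.2 Undecidability of stability

Stability is undecidable for saturated linear systems [4], for ReLU feedback loops [5] and for polynomial vector fields [6]. In these results the reduction chooses the nonlinearity. Boundedness under arbitrary switching between matrices is also undecidable [7], but the corresponding growth rate can be approximated to any accuracy [8]. Here the nonlinearities are adversarial, and approximation is impossible as well.

### 2.3 Tilings and families of all sizes

The closest results concern nilpotency of cellular automata on the line [9] and on rings [10]. We use their tiling theorems. Tilings also underlie the undecidability of the spectral gap [11] and of rapid mixing [12]. These reductions prescribe the local dynamics.

### 2.4 Borrowed tools

The construction uses the smoothing of a nonlinearity by dither [13], the quadratic Lyapunov function of a cyclic feedback loop [14], and the simulation of an iteration by two alternating registers [15].

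## 3 Problem formulation

*Notation:* $\|\cdot\|_2$ is the norm of $L_2[0,\infty)$, $\mathrm i$ is the imaginary unit, and $[a]_k=\frac1{2\pi}\int_0^{2\pi}a(\theta)e^{-\mathrm ik\theta}d\theta$.

### 3.1 Chains of delayed neural modules

Module $i$ has the state $y_i\in\mathbb R^d$ and obeys

$$
\begin{aligned}
\dot y_i={}&-Dy_i+Ag_i(y_i)+\kappa F_f\,g_{i+1}\big(y_{i+1}(t-\tau(t))\big)\\
&+\kappa F_b\,g_{i-1}\big(y_{i-1}(t-\tau(t))\big)+w_i ,
\end{aligned}\tag{1}
$$

with a scalar $D>0$. Missing neighbours contribute zero. This is the model of [1] with $d$ states per module, equal module types and no local delay. The family $\mathcal N$ contains the open chains with $N\ge1$ modules and the rings with even $N\ge4$.

*(H1)* Each $g_i$ acts componentwise. Its components vanish at zero and have difference quotients in $[\ell^-,\ell^+]$, where $\ell^-<\ell^+$. They may differ between neurons.

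*(H2)* The delay $\tau:[0,\infty)\to[0,\bar\tau]$ is continuous.

*(H3)* The history on $[-\bar\tau,0]$ is continuous. The maximum of $|y_i|$ over it and over $i$ is denoted by $\|y\|_0$.

A *member* is a network in $\mathcal N$ with a choice of $\kappa$, activations and delay. For a given $\kappa$, the two properties to be certified are:

- **(S)** For $w=0$, the origin of every member is globally asymptotically stable.
- **(G)** There is one $\gamma$ such that every member satisfies $\|y\|_2\le\gamma\|w\|_2$ for zero history.

Following [1], $\kappa_{\rm safe}$ is the supremum of the $b$ such that (S) holds for all $\kappa\in[0,b]$. A set of members is *uniformly stable* if it has a common gain bound and, for $w=0$, a common estimate $\max_i|y_i(t)|\le Ce^{-ct}\|y\|_0$ with $c>0$.

### 3.2 Tilings

A finite nonempty set of Wang tiles is *deterministic* if each tile is determined by its north and west colours. A tiling is *periodic* if it has two independent periods. We use two published theorems.

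*(T1)* It is undecidable whether a deterministic tile set tiles the plane. Some such sets tile it, but not periodically [9].

*(T2)* It is undecidable whether a deterministic tile set has a periodic tiling [10].

Tilings with one prescribed nonzero period are bi-infinite paths in a finite graph. Their existence is therefore decidable, and it implies the existence of a periodic tiling.

Give the tile at $(a,b)$ the coordinates $(i,n)=(a,a-b)$. Tilings then become *diagrams*, that is, maps $\sigma:\mathbb Z^2\to\Sigma$ with

$$
\sigma(i,n)=f\big(\sigma(i-1,n-1),\sigma(i,n-1)\big) \tag{2}
$$

for a partial function $f$ on a finite alphabet $\Sigma$. After replacing each symbol by the pair formed with its predecessor, we may assume $\sigma(i,n-1)=f_0(\sigma(i,n))$ for a function $f_0$. We identify $\Sigma$ with a set of rationals in $[0,1]$.

## 4 Methodology

### 4.1 Ancient solutions

An *ancient solution* solves (1) with $w=0$ and $\kappa\in[0,\Lambda]$ for all $t\le0$ and is bounded uniformly in $i$ and $t$. Its index set is a ring or a finite or infinite interval of $\mathbb Z$. To allow limits, each delayed vector may be any measurable selection from the convex hull of the values of $g_j(y_j)$ on $[t-\bar\tau,t]$.

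**Lemma 1.** *If all ancient solutions vanish, the members with $\kappa\in[0,\Lambda]$ are uniformly stable. The same holds when hypothesis and conclusion are both restricted to one network, or both to linear activations.*

### 4.2 Reduction to a damped Lur'e chain

Model (1) has no exact linear connections. They can be recovered up to an unknown damping. Consider

$$
\dot x_i=\mathcal Ax_i+\mathcal B\varphi_i(\mathcal C_0x_i+\kappa\mathcal C_+x_{i+1}+\kappa\mathcal C_-x_{i-1})-\Delta_i(x_i)+\epsilon_i . \tag{3}
$$

The maps $\varphi_i$ and $\Delta_i$ act componentwise and vanish at zero. The components of $\varphi_i$ are 1-Lipschitz, and those of $\Delta_i$ are continuous and nondecreasing. Rings are unrolled periodically over $\mathbb Z$. For $0<\rho<1$, put

$$
L_i=\sup_j\ \rho^{|i-j|}\sup_{t\le0}|x_j(t)|,
$$

so that $\rho^{|i-j|}L_j\le L_i$.

**Lemma 2.** *From rational matrices in (3) and rational $\ell^\pm,\bar\tau,\Lambda,\rho$ and $\varepsilon>0$, one can compute rational data for (1) such that, after a rescaling of time:*

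*(a) Every nonzero ancient solution gives a nonzero bounded solution of (3) for $t\le0$, on the same index set, with $|\epsilon_i|\le\varepsilon L_i$. Linear activations give linear $\varphi_i$.*

*(b) Every bounded solution of (3) with $\Delta=0$ and $\epsilon=0$ is a subvector of a bounded solution of (1) with $\tau=0$, $w=0$ and activations satisfying (H1).*

### 4.3 Resonators and gates

Write $x\in\mathbb R^3$ as $x_j=\operatorname{Re}(Xe^{-2\pi\mathrm ij/3})+\mu$, with $j$ taken modulo 3, and identify the plane $\mu=0$ with $\mathbb C$. We use the norm $\|x\|^2=\frac23\sum x_j^2=|X|^2+2\mu^2$. The matrix given by $(\Gamma x)_j=-x_j-2x_{j+1}$ multiplies $X$ by $\mathrm i\sqrt3$ and $\mu$ by $-3$.

A *resonator* with harmonic $k\ge1$, rate $b$ and drive $U$ is

$$
\dot x=\Omega\Gamma x+b(U-x)-\Delta(x),\qquad \Omega=k\omega/\sqrt3 . \tag{4}
$$

Without damping, $X=\xi e^{\mathrm ik\omega t}$ solves (4) for $U=(\xi+\dot\xi/b)e^{\mathrm ik\omega t}$. A *control* is a scalar state with $\dot u=b(U-u)-\Delta(u)$. We take $\omega\in\sqrt3\,\mathbb Q$ and complex coefficients in $\mathbb Q(\mathrm i\sqrt3)$, so all real matrices are rational.

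The next lemma shows that damping of any strength can only attenuate a resonator, up to a small error.

**Lemma 3.** *Let $x$ be a bounded solution of (4) for $t\le0$, with $\|U\|\le S$. Let $\beta=(2\pi b/\omega)^{1/4}$ be sufficiently small. There is an envelope $\xi(t)\in\mathbb C$ with*

$$
\|x-\xi e^{\mathrm ik\omega t}\|\le C\beta S,\qquad|\dot\xi|\le CbS,
$$

*such that, for almost every $t$ with $|\xi(t)|\ge\beta S$,*

$$
\dot\xi=b\big(U^\natural-(1+\gamma)\xi+O(\beta S)\big),\qquad\gamma(t)\ge0 .
$$

*Here $U^\natural(t)$ is the mean of $e^{-\mathrm ik\omega s}$ times the plane part of $U(s)$ over the interval $\frac{2\pi}{\omega}[n,n+1]$ containing $t$. The constants and the threshold for $\beta$ are computable from $k$ alone.*

A *gate* is a linear combination of neurons $\varphi(\lambda)$ of (3), where each $\lambda$ is a rational linear form in the states. Every neuron is assigned a *nominal* activation, which is used only to construct persistent solutions. Powers of rational linear forms span the polynomials without constant term. Hence, on a given bounded set, any such polynomial is the nominal output of a gate whose neurons read only its variables. The nominal activations are clipped and scaled powers.

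Replace each resonator of harmonic $k'$ by $\xi e^{\mathrm ik'\theta}$ and freeze envelopes and controls. The *averaged drive* of a resonator of harmonic $k$ is then $\hat U=[U]_k$. The following bounds control it for arbitrary activations.

**Lemma 4.** *Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and let $k\ge1$.*

*(a) If $a(\theta)$ is constant, or $2\pi/n$-periodic with $n\nmid k$, then $|[\varphi(a+s)]_k|\le\max|s|$ for every continuous $s(\theta)$.*

*(b) If $5\nmid k$, $u\in\mathbb R$ and $d_0\ne0$, then*

$$
\big|[\varphi(u+\operatorname{Re}(s_0e^{\mathrm ik\theta})+\operatorname{Re}(d_0e^{5\mathrm i\theta}))]_{2k}\big|\le C_k|s_0|^{3/2}|d_0|^{-1/2}.
$$

*(c) The real function $\alpha(r)=2[\varphi(r\cos\theta)]_3$ satisfies $\big|\int_{r_1}^{r_2}\alpha(r)r^{-2}dr\big|\le2$ for all $r_1,r_2>0$.*

By (a), a gate can be made to require an input. By (b), a large tone shuts a gate. By (c), no activation produces a strong third harmonic over a long range of amplitudes.

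### 4.4 The module

A module contains a pump $P$, a third harmonic $H$ and a cascade $E_0,\dots,E_J$ that feeds the pump. Its *data* resonators are a reference $Q$, a clock $Z$, their drivers $Q^\circ$ and $Z^\circ$, two registers $S_n$ indexed modulo 2, and slack variables $V_m$. Envelopes are written in lower case. A superscript $\pm$ denotes $\kappa$ times the state of module $i\pm1$.

*Constants.* Fix polynomial gates for $H\bar E_0^5$ and for $uP$, where $u$ is a complex pair of controls, exact for arguments of modulus at most 10. With the harmonics of Table 1, Lemma 4(a) gives an absolute integer $K\ge1$ such that their averaged drives are bounded by

$$
K\min(|h|,|e_0|)\quad\text{and}\quad K|p|, \tag{5}
$$

respectively. Choose a rational $0<r_0<\frac12e^{-36K}$, put $\rho=r_0/(2K\Lambda)$, and choose $\nu\in\sqrt3\,\mathbb Q$ with $0<\nu\le r_0/(30K)$. Take equally spaced angles $\vartheta_m\in\pi\mathbb Q$ around the circle, with spacing below $\nu$, and points $\zeta_m\in\mathbb Q(\mathrm i\sqrt3)$ with $|\zeta_m-e^{\mathrm i\vartheta_m}|\le\nu$.

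*Tests.* Register $n$ is *active* at $m$ if $\vartheta_m\in[n\pi-\frac12,(n+1)\pi+\frac12]$ modulo $2\pi$. A *test* consists of an index $m$ and symbols $a_n,a_n^-$ for each active $n$, subject to

$$
a_n=f(a_{n-1}^-,a_{n-1})\quad\text{if }|\vartheta_m-n\pi|\le\tfrac12\text{ modulo }2\pi . \tag{6}
$$

The equations of this test are

$$
\begin{gathered}
P=Q,\quad Q^\circ=Q,\quad Q^+=Q,\quad Q^-=Q,\\
Z^\circ=(1+\mathrm i\nu)Z,\quad Z^-=Z,\quad Z=\zeta_mQ+\nu V_m,\\
S_n=a_nQ,\quad S_n^-=a_n^-Q\quad(n\text{ active}).
\end{gathered}\tag{7}
$$

A *selection* picks one equation from every test. Number the selections $j=1,\dots,J$. Let $\mathcal E_{jl}$ be the difference of the two sides of the equation that selection $j$ picks from test $l$.

*Valves.* Each test $l$ has a control $\chi_l$. Let $\sum_rc_r\varphi_r(\lambda_r(\chi,E))$ be a gate for $\chi E^2$. For a small rational $\delta>0$, valve $(j,l)$ is

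$$
\sum_rc_r\Big(\varphi_r\big(\lambda_r(\chi_l,E_{j-1})+\delta^{-3}\operatorname{Re}\mathcal E_{jl}\big)-\tilde\varphi_r\big(\lambda_r(0,E_{j-1})+\delta^{-3}\operatorname{Re}\mathcal E_{jl}\big)\Big).
$$

Every valve has its own neurons, and $\tilde\varphi_r$ has the same nominal activation as $\varphi_r$. The nominal output is $\chi_lE_{j-1}^2$ whenever $\chi_l=0$ or $\mathcal E_{jl}=0$.

**Table 1.** Resonators of one module. The positive integers $n_1,n_2$ satisfy $2^{J+1}n_1-15n_2=2$.

| State | Harmonic | Rate | Drive |
|---|---|---|---|
| $P$ | 5 | 1 | gate for $H\bar E_0^5$ |
| $H$ | 15 | $\delta^{-2}$ | $18\varphi(\operatorname{Re}P)-\bar H$ |
| $E_0$ | 2 | $\delta^{-2}$ | gate for $E_J^{n_1}\bar H^{n_2}$ |
| $E_j$, $j\ge1$ | $2^{j+1}$ | $\delta^{-2}$ | sum over $l$ of the valves $(j,l)$ |
| $Q^\circ,Z^\circ,S_n,V_m$ | 5 | $\delta$ | gate for $uP$, each with its own $u$ |
| $Q,Z$ | 5 | $\delta$ | $Q^\circ,Z^\circ$ |

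The single neuron that drives $H$ has the nominal activation $(4s^3-3s)/9$ on $[-1,1]$.

*Controls.* The controls have rates $\delta$ or $2\delta$ and form three layers. Each layer reads only $P$, the data of the module and of its left neighbour, and earlier layers. Their gates do not depend on $\delta$. They are specified in the proof of Lemma 5, and Lemma 6 uses no further property of them.

**Lemma 5.** *Let $\kappa=1$, $\Delta=0$ and $\epsilon=0$, and let the activations be nominal. Every diagram gives a bounded solution of (3) on $\mathbb Z\times\mathbb R$ with $|P_i|\equiv1$. It is $N$-periodic in $i$ if the diagram is.*

**Lemma 6.** *One can compute $\delta$, $\omega$ and $\varepsilon$ with the following property. Suppose that (3), with any admissible $\varphi$, $\Delta$, any $\kappa\in[0,\Lambda]$ and $|\epsilon_i|\le\varepsilon L_i$, has a nonzero bounded solution for $t\le0$. Then its index set is $\mathbb Z$ or a ring, some $\varphi_i$ is nonlinear, and a diagram exists. For a ring of length $N$, some diagram has a period $(N,2k)$ with $|k|\le N$.*

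## 5 Results

### 5.1 Tilings determine the stability of the family

**Theorem 1.** *Fix rational $\ell^-<\ell^+$, $\bar\tau\ge0$ and $\Lambda>1$. From a deterministic tile set one can compute $d$ and rational $D,A,F_f,F_b$ such that the following hold under (H1)–(H3).*

*(a) If there is no tiling, all members with $\kappa\in[0,\Lambda]$ are uniformly stable.*

*(b) If there is no periodic tiling, then for each network in $\mathcal N$ its members with $\kappa\in[0,\Lambda]$ are uniformly stable. In particular, $\kappa_{\rm safe}\ge\Lambda$.*

*(c) If there is a tiling, then at $\kappa=1$ the worst-case gain of the open chain of length $N\ge2$ is at least $c\sqrt N$, with $c>0$ independent of $N$.*

*(d) If there is a periodic tiling, then at $\kappa=1$ some ring member has a solution with $w=0$ that does not tend to zero. In particular, $\kappa_{\rm safe}\le1$.*

*(e) In every case, the members with linear activations and $\kappa\in[0,\Lambda]$ are uniformly stable.*

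*Proof.* Apply Lemma 2 to the module of Section 4.4, with the parameters of Lemma 6. Parts (a), (b) and (e) follow from Lemmas 1, 2(a) and 6. A periodic diagram has an even period $N\ge4$ in $i$, so Lemmas 5 and 2(b) give (d).

For (c), take the bounded solution of (1) on $\mathbb Z$ given by these two lemmas and restrict it to the modules $1,\dots,N$. Multiply it by the function that rises linearly from 0 to 1 on $[0,1]$, equals 1 on $[1,N]$, falls to 0 on $[N,N+1]$ and vanishes elsewhere. Define $w$ as the residual in (1). Each $w_i$ is bounded independently of $N$, and on $[1,N]$ only $w_1$ and $w_N$ are nonzero. Thus $\|w\|_2^2\le CN$, whereas $\|y\|_2^2\ge N(N-1)$. ∎

By (T1), parts (b) and (c) occur together for some tile sets. Exponential stability of every ring, even up to $\Lambda$ times the given coupling, therefore does not imply a common gain for the open chains. By (d) and (e), outer bounds from linear members can exceed $\kappa_{\rm safe}$ by any factor.

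### 5.2 Limits of certification

Fix a rational sector and delay bound, for example the sector $[0,1]$ of the ReLU or the sector $[-1/10,11/10]$ used in [1].

**Corollary 1.** *Properties (S) and (G) at $\kappa=1$ are undecidable from $(d,D,A,F_f,F_b)$. For (G), this remains true for open chains alone. For no $\Lambda>1$ can an algorithm distinguish data with $\kappa_{\rm safe}\le1$ from data with $\kappa_{\rm safe}\ge\Lambda$.*

*Proof.* Combine Theorem 1(a), (c) with (T1), and Theorem 1(b), (d) with (T2). ∎

A *certificate system* is an algorithm that reads the data and a finite string and may accept them. It is *sound* if acceptance implies (S) at $\kappa=1$. This covers exactly verified LMIs, sum-of-squares hierarchies of unbounded degree, and proofs in any sound formal theory with checkable proofs.

**Corollary 2.** *(a) For every sound certificate system and every $\Lambda>1$, there are data with $\kappa_{\rm safe}\ge\Lambda$ for which no string is accepted.*

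*(b) No computable function of the data bounds, whenever (S) fails at $\kappa=1$, the length of the shortest network on which it fails.*

*Proof.* Tile sets with a periodic tiling can be enumerated. If (a) failed, a search over strings would enumerate the others, by Theorem 1(b), (d). This contradicts (T2).

Suppose that a bound as in (b) exists. If there is a periodic tiling, (S) fails on a network whose length $N$ is within the bound. Lemmas 1, 2(a) and 6 then give a diagram with a period $(N,2k)$, $|k|\le N$. These finitely many periods can be checked, again contradicting (T2). ∎

**Remark 1.** The dimension $d$ grows with the tile set, so nothing is claimed for a fixed dimension such as $d=2$. The persistent solutions use different activations in different neurons of a module. The undecidability of (S) uses the rings in $\mathcal N$, since Lemma 6 makes each single open chain of the construction stable.

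## 6 Conclusion

For modules of unrestricted dimension and neuron-wise activations in a sector, the gap between certified and safe coupling is a property of the problem. No choice of functional, multiplier or cell size bounds it, and no computable range of lengths suffices to detect instability. Tight results such as those in [1] must therefore depend on the particular modules. The cases of fixed module dimension and of one unknown activation shared by all neurons are not settled here.

## Appendix: Proofs

**Proof of Lemma 1.** For an integer $n\ge1$, let $\varpi=e^{-(|i-j|+t-s)/n}$, where $|i-j|$ is the graph distance. Put

$$
Y_j(t)=\sup_{i,\,-\bar\tau\le s\le t}\varpi|y_i(s)|,\qquad
W_j(t)=e^{-t/n}\|y\|_0+\Big(\sum_i\int_0^t\varpi^2|w_i(s)|^2ds\Big)^{1/2}.
$$

We claim that, for some $n$, all solutions satisfy $|y_j(t)|\le\frac12Y_j(t)+nW_j(t)$ for $t\ge0$.

Otherwise there is a violation at some $(j_n,t_n)$ for every $n$. The class (H1) is invariant under $g\mapsto\lambda g(\cdot/\lambda)$, so we may assume $|y_{j_n}(t_n)|=1$. Then $Y_{j_n}(t_n)<2$ and $W_{j_n}(t_n)<1/n$. Move $(j_n,t_n)$ to the origin. On bounded sets, the solutions are at most $2+o(1)$ and the inputs tend to zero in $L_2$, so the solutions are equicontinuous after their starting times.

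Along a subsequence, $\kappa$, the index sets, the activations and the solutions converge locally. The delayed vectors converge weakly to selections from the convex hulls. If $t_n$ stays bounded, the histories tend to zero and we continue the limit backwards by zero. In either case the limit is a nonzero ancient solution, a contradiction. Both restrictions in the lemma survive this limit.

The claim holds at all $(i,s)$ with $s\ge0$. Also $\varpi Y_i(s)\le Y_j(t)$ and $\varpi W_i(s)\le W_j(t)$, and the history contributes at most $W_j(t)$ to $Y_j(t)$. Hence $Y_j\le2nW_j$. For $w=0$ this is the exponential estimate. For zero history, squaring, integrating and summing over $j$ gives a gain that depends only on $n$. ∎

**Proof of Lemma 2.** Divide the activations by an endpoint of the sector of largest modulus, absorbing this factor in the weights. The sector becomes $[\ell,1]$ with $-1\le\ell<1$. Take the module state $(x_i,\eta_i^+,\eta_i^-)$, with activations $g,g^+,g^-$ on its three parts, and define

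$$
\begin{gathered}
v_i=\mathcal Ag(x_i)+\mathcal B\,\frac{g^+(\eta_i^+)-g^-(\eta_i^-)}{1-\ell},\qquad o_i=g(x_i)+v_i/D,\\
\dot x_i=-Dx_i+Do_i,\\
\dot\eta_i^\pm=-D\eta_i^\pm+D\big(\mathcal C_0o_i+\kappa\mathcal C_+o_{i+1}(t-\tau)+\kappa\mathcal C_-o_{i-1}(t-\tau)\big).
\end{gathered}
$$

This has the form (1).

For (b), take $g=\mathrm{id}$ and $g^\pm=\frac{1+\ell}2\mathrm{id}\pm\frac{1-\ell}2\varphi_i$, and let $\eta_i^\pm$ be the argument of $\varphi_i$ in (3). Then $v_i=\dot x_i$, and all equations hold.

For (a), let $C$ denote constants independent of $D\ge1$ and of the delay. The difference $\eta_i^+-\eta_i^-$ decays at rate $D$ and is bounded for $t\le0$, so $\eta_i^\pm=\eta_i$. The map $\varphi_i=(g^+-g^-)/(1-\ell)$ is 1-Lipschitz. Define $L_i'$ from $\eta$ as $L_i$ is defined from $x$. The equation for $\eta$ gives $L_i'\le C(L_i+L_i'/D)$. For large $D$, therefore, $L_i'\le CL_i$ and $|v_i|\le CL_i$. In particular, $x\ne0$.

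Next, $\dot x_i=v_i-\Delta_i(x_i)$ with the nondecreasing map $\Delta_i=D(\mathrm{id}-g)$. No component of $\Delta_i(x_i)$ can exceed $\sup|v_i|$ in modulus, since that component of $x_i$ would be unbounded backwards in time. Hence

$$
|\dot x_i|\le CL_i,\qquad |g(x_i)-x_i|+|o_i-x_i|\le CL_i/D .
$$

For delays at most $\tau_0$, it follows that $\eta_i$ differs from the argument of $\varphi_i$ in (3) by at most $C(1/D+\tau_0)L_i$. This gives (3) with $|\epsilon_i|\le\varepsilon L_i$ for large $D$ and small $\tau_0$. Finally, multiplying all data by a small rational factor turns $\tau_0$ into a delay bound of at least $\bar\tau$. ∎

**Proof of Lemma 3.** Scale so that $b=S=1$, and let $T=2\pi/\omega=\beta^4$. The product $\Omega T$ depends only on $k$. We have

$$
\tfrac12\tfrac d{dt}\|x\|^2=-6\Omega\mu^2-\langle x,\Delta(x)\rangle+\langle x,U-x\rangle, \tag{8}
$$

so $R=\sup\|x\|\le1$. If $R\le\beta$, take $\xi=0$. Assume $R>\beta$.

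*Step 1: the damping is moderate below the maximal amplitude.* Choose $t_*$ with $\|x(t_*)\|^2\ge R^2-RT$. Then some $|x_j(t_*)|\ge R/2$. While $x_j>0$,

$$
\dot x_j\le-\Omega x_j-2\Omega x_{j+1}+C .
$$

So if $x_j(t)\ge a\ge2^{-11}R$, then $x_{j+1}\le-a/4$ at some time in $[t-nT,t]$, for a constant $n$. The same holds with the signs reversed. After five applications, each of the six functions $\pm x_j$ has reached $2^{-11}R$ in $[t_*-5nT,t_*]$. Since $|x_j|$ grows at speed at most $C\Omega R$, each of them exceeds $R_1=2^{-12}R$ for a time $T/C$ in $I=[t_*-(5n+2)T,t_*]$.

By (8), $\int_I(6\Omega\mu^2+\langle x,\Delta(x)\rangle)\le CRT$. Monotonicity gives $|\Delta_j(\pm R_1)|\le C$. Thus $|\Delta_j(x_j)|\le C+x_j\Delta_j(x_j)/R_1$, and $\int_I\|\Delta(x)\|\le CT$. Also $|\mu|\le C\sqrt T$ somewhere in the first period of $I$. By variation of constants,

$$
x=\xi_*e^{\mathrm ik\omega t}+O(\sqrt T)
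$$

on the last period of $I$, with $|\xi_*|\ge R-C\sqrt T$.

Let $\mathbb D$ be the closed disc of radius $R-C_1\sqrt T$, with $C_1$ large. Every tone $x'=\xi'e^{\mathrm ik\omega t}$ with $\xi'\in\mathbb D$ satisfies

$$
\int_0^T\|\Delta(x')\|\le CT. \tag{9}
$$

To see this, shift time so that $\xi'$ and $\xi_*$ have the same argument, and compare on the last period of $I$. Where $|x_j'|\le R_1$, we have $|\Delta_j(x'_j)|\le C$. Elsewhere $x_j'$ lies between $0$ and $x_j$, by the choice of $C_1$.

*Step 2: $x$ is close to a tone on every period.* For such tones, monotonicity gives

$$
\tfrac12\tfrac d{dt}\|x-x'\|^2\le-6\Omega\mu^2+\langle x-x',U-x-\Delta(x')\rangle . \tag{10}
$$

By (9), $\|x-x'\|$ grows by at most $CT$ within a period. Let $a(t)$ be the squared distance from $x(t)$ to $\mathbb D$. Then $a\le2\mu^2+CT$, and $a(t+T)\le a(s)+CT$ for $t\le s\le t+T$. Integrating (10) for the tone through the point of $\mathbb D$ nearest to $x(t)$ yields

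$$
(1+6\Omega T)\,a(t+T)\le a(t)+CT .
$$

Since $a$ is bounded, $a\le CT$. On each period, $x$ is therefore within $C\sqrt T$ of a tone.

*Step 3: the envelope.* For $\xi'\in\mathbb D$, the harmonic $k$ of the plane part of $\Delta(x')$ has the form $\gamma(\xi')\xi'$ with $\gamma\ge0$. Indeed, each $\Delta_j(r\cos\theta)$ is even in $\theta$ and has the sign of $\cos\theta$. By (9), $|\gamma(\xi')\xi'|\le C$.

Let $U_n$ be the value of $U^\natural$ on $[nT,(n+1)T]$, and let $\Pi$ be the projection onto $\mathbb D$. By compactness there is a sequence $(\xi_n)_{n\le0}$ in $\mathbb D$ with

$$
\xi_{n+1}=\Pi(\xi_n+Tv_n),\qquad v_n=U_n-\xi_n-\gamma(\xi_n)\xi_n .
$$

Let $X_n$ be the plane part of $x(nT)$, and let $A_n=\|x(nT)-\xi_n\|^2$. Step 2, (9) and (10) give

$$
\|x(nT+T)-\xi_n\|^2\le A_n+2T\langle X_n-\xi_n,\ v_n-(X_n-\xi_n)\rangle+CT^{3/2}.
$$

Replacing $\xi_n$ by $\xi_n+Tv_n$ on the left cancels the term in $v_n$, up to $O(T^{3/2})$. The projection moves this point by at most $CT$, and $x$ is within $C\sqrt T$ of $\mathbb D$. It therefore adds at most $CT^{3/2}$ to the squared distance. Since $|X_n-\xi_n|^2\ge A_n-CT$, we obtain

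$$
A_{n+1}\le(1-2T)A_n+CT^{3/2},
$$

and hence $A_n\le C\sqrt T=C\beta^2$.

Let $\xi$ interpolate the $\xi_n$ linearly. Then $\dot\xi=v_n-\lambda_n\xi_{n+1}$, with $\lambda_n\ge0$ and $|\lambda_n\xi_{n+1}|\le C$. Where $|\xi|\ge\beta$, the directions of $\xi_n$ and $\xi_{n+1}$ differ from that of $\xi$ by $O(T/\beta)$. This gives the stated equation. ∎

**Proof of Lemma 4.** (a) We have $[\varphi(a)]_k=0$ and $|\varphi(a+s)-\varphi(a)|\le|s|$.

(b) By (a), we may assume $0<|s_0|<|d_0|$. By approximation, we may assume that $\varphi$ is smooth. Put $a=u+\operatorname{Re}(d_0e^{5\mathrm i\theta})$, $s=\operatorname{Re}(s_0e^{\mathrm ik\theta})$ and $\psi=se^{-2\mathrm ik\theta}$. None of $k,2k,3k$ is a multiple of 5, so $[\varphi(a)]_{2k}=0$ and $\int\varphi'(a)\psi=0$. The coefficient is thus the mean over $\lambda\in[0,1]$ of

$$
\frac1{2\pi}\int_0^{2\pi}\big(\varphi'(a+\lambda s)-\varphi'(a)\big)\psi\,d\theta .
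$$

Let $G=\varphi(a+\lambda s)-\varphi(a)$, so that $|G|\le|s_0|$. The bracket equals $(G'-\lambda\varphi'(a+\lambda s)s')/a'$.

For $0<c<1$, the set where $|a'|<5c|d_0|$ has measure $O(c)$ and contributes $O(c|s_0|)$. Its complement consists of ten arcs. On each, the supremum and the total variation of $\psi/a'$ are at most $C_k|s_0|/(c|d_0|)$. Integrating the term in $G'$ by parts bounds the contribution of the arcs by $C_k|s_0|^2/(c|d_0|)$. Take $c=|s_0/d_0|^{1/2}$.

(c) Put $\alpha_1(r)=2[\varphi(r\cos\theta)]_1$. Since $\cos\theta-\cos3\theta=4\cos\theta\sin^2\theta$,

$$
r^3(\alpha_1-\alpha)=\frac8\pi\int_{-r}^r\varphi(s)s\sqrt{r^2-s^2}\,ds .
$$

The derivative of the right side is $4r^2\alpha_1$. Hence $\big((\alpha_1-\alpha)/r\big)'=4\alpha/r^2$. The claim follows from $|\alpha_1|,|\alpha|\le2r$. ∎

**Proof of Lemma 5.** Put $\vartheta=\nu\delta t$, and let primes denote derivatives in $\vartheta$. In module $i$, prescribe

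$$
p=h=e_j=q=q^\circ=1,\qquad z=e^{\mathrm i\vartheta},\qquad z^\circ=(1+\mathrm i\nu)z .
$$

Let $s_n=\sigma(i,n)$ on the *plateau* $n\pi-1\le\vartheta\le(n+1)\pi+1$. Join consecutive plateaus of a register by a fixed smooth monotone profile of slope at most 2. Let

$$
v_m=\nu^{-1}(e^{\mathrm i\vartheta}-\zeta_m)\,c\big((\vartheta-\vartheta_m)/\nu\big),
$$

extended periodically. The smooth cutoff $c$ takes values in $[0,1]$, equals 1 on $[-1,1]$, vanishes outside $[-2,2]$ and has $|c'|\le2$. A data envelope $\xi$ driven by $uP$ requires $u=\xi+\nu\xi'$, and in all cases $|u|\le10$.

Take a smooth partition of unity $\psi_m$ on the circle, with $\psi_m$ supported in $|\vartheta-\vartheta_m|\le\nu$. For a test $l$ with index $m$, let $\chi_l$ be $\psi_m$ times the indicator that the active registers of modules $i$ and $i-1$ hold the symbols of $l$. These registers are on plateaus on the support of $\psi_m$, and by (2) their values satisfy (6). Hence $\sum_l\chi_l=1$, and (7) holds for test $l$ wherever $\chi_l\ne0$. The valves of stage $j$ thus sum to $E_{j-1}^2$. The drive of $H$ is $2\cos15\omega t-\bar H=H$. All resonator equations now hold exactly, provided that the controls $u$ and $\chi_l$ can be generated.

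Call a signal *local* if it is a finite sum of terms $\psi(\vartheta)G$. Here $\psi$ is smooth and $2\pi$-periodic, and $G$ is a polynomial in those registers of modules $i$ and $i-1$ that are on plateaus throughout the support of $\psi$. Derivatives of local signals are local, and every function of finitely many symbols is a polynomial.

On the plateau of $s_{n+1}$, the other register passes from $f_0(s_{n+1})$ to $f(s_{n+1}^-,s_{n+1})$ along the fixed profile. The interiors of the plateaus cover the circle, so a partition of unity shows that the registers are local. Therefore all $u$ and $\chi_l$ are local, with expressions independent of $i$, $\sigma$ and $\delta$.

A control of rate $b\delta$ follows a signal $\psi$ when its drive is $\psi+\nu\psi'/b$. The three layers are as follows.

1. The signal $\cos\vartheta$, with $b=1$, has the polynomial drive $\operatorname{Re}((1+\mathrm i\nu)Z\bar P)$.
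2. For a smooth even periodic $a$ and $b\in\{1,2\}$, the signal $a-\nu a'/b$ has the even drive $a-\nu^2a''/b^2$. This is a Lipschitz function of $\cos\vartheta$, and a gate for $|P|^2=1$ supplies its constant term. Every smooth periodic $\psi$ is a sum of two such signals: choose $a_1+a_2$ equal to its even part and $-\nu(a_1+a_2/2)'$ equal to its odd part.
3. A local signal, with $b=1$, has a local drive. This drive is a polynomial in signals of the second layer and in $\operatorname{Re}(S_n\bar P)$ and $\operatorname{Re}(S_n^-\bar P)$.

Finitely many controls are needed. Irrational factors are absorbed in the nominal activations. The weights need only bound finitely many derivatives of explicit functions, so they are rational and computable. ∎

**Proof of Lemma 6.** The constants in $C$ and $O(\cdot)$ are computable from the tile set and $\Lambda$. They do not depend on $\delta$, the index set, $\varphi$ or $\Delta$. The parameter $\delta$ is taken small enough for the finitely many inequalities below, and $\omega$ and $\varepsilon$ are chosen afterwards.

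*Step 1: averaged equations.* Include $\epsilon_i$ in the drives. Every drive in module $i$ is at most $C\delta^{-3}L_i$, and those of $P$ and the data are at most $CL_i$. A control is bounded by the supremum of its drive. It is Lipschitz independently of $\omega$, by the argument on $\Delta$ in the proof of Lemma 2.

Apply Lemma 3 to all resonators. The gates are Lipschitz, so $U^\natural-\hat U$ is at most $\omega^{-1/4}L_i$ times a computable function of $\delta$. For large $\omega$ and small $\varepsilon$, every resonator is therefore within $\delta L_i$ of its tone, and

$$
\dot\xi=b\big(\hat U-(1+\gamma)\xi+\epsilon'\big),\qquad\gamma\ge0,\quad|\epsilon'|\le\delta L_i, \tag{11}
$$

wherever $|\xi|\ge\delta L_i$. For $P$ and the data, $|\dot\xi|\le CbL_i$. From (11), for $s<t$,

$$
|\xi(t)|\le e^{-b(t-s)}|\xi(s)|+\int_s^tbe^{-b(t-s')}|\hat U(s')|\,ds'+\delta L_i . \tag{12}
$$

*Step 2: the pumps bound all states.* Let $M_i=\sup_t\|P_i\|$. By (12), (5) and Lemma 4(a), the pump bounds $H$, then $E_0$, then $E_1,\dots,E_J$, and it also bounds the data. The controls follow layer by layer. Thus $\sup|x_i|\le C(M_i+M_{i-1})+C\delta L_i$. Taking weighted suprema gives

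$$
L_i\le C\sup_j\rho^{|i-j|}M_j . \tag{13}
$$

In particular, not all $M_j$ vanish. Call $j$ *leading* if $M_j=\sup_k\rho^{|j-k|}M_k>0$. For any $i$, a maximizer of $\rho^{|i-j|}M_j$ exists by boundedness, and it is leading by the triangle inequality.

In Steps 3 and 4, fix a leading module $i$ and scale the solution so that $M_i=1$. By (13), $L_i$ and $L_{i\pm1}$ are at most $C$. Choose $t_i$ with $|p(t_i)|>\frac12$.

*Step 3: the pump was never small.* Let $\alpha$ be the function of Lemma 4(c) for the neuron that drives $H$. The averaged drive of $H$ has modulus $9|\alpha(|p|)|$. Both $p$ and $\alpha$ are $C$-Lipschitz and $H$ has rate $\delta^{-2}$, so (12) gives $|h|\le9|\alpha(|p|)|+O(\delta)$. By (5) and (11), wherever $|p|\ge C\delta$,

$$
\tfrac d{dt}|p|\le-|p|+9K|\alpha(|p|)|+O(\delta). \tag{14}
$$

If this neuron were linear, then $\alpha=0$ and $|p|=O(\delta)$, contrary to $M_i=1$.

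There is $r\in[r_0,\frac12]$ with $9K|\alpha(r)|\le r/2$. Otherwise $\alpha$ would have constant sign there, and the integral in Lemma 4(c) would exceed $\log(1/(2r_0))/(18K)>2$ in modulus. By (14), $|p|$ cannot cross the level $r$ upwards. Hence

$$
|p(t)|\ge r_0\qquad\text{for all }t\le t_i . \tag{15}
$$

*Step 4: tests must be passed.* Call $t$ a *pass time* if the envelopes satisfy all equations of some test within $\delta$.

Suppose that $t$ is not a pass time. Then some selection $j$ has $|\mathcal E_{jl}(t)|>\delta$ for every $l$, where the forms are evaluated on envelopes. They are $C$-Lipschitz in time, so they exceed $\delta/2$ on $[t-\delta/C,t]$. On this interval, Lemma 4(b) with $|d_0|\ge\delta^{-2}/2$ shows that the averaged drive of $E_j$ is $O(\delta)$. Divide the interval into $J+1$ equal parts. Apply (12) and Lemma 4(a) successively to $E_j,\dots,E_J,E_0$, discarding one part each time. Their rates are $\delta^{-2}$, so $|e_0(t)|=O(\delta)$.

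By (5), (11) and (15), $\frac d{dt}|p|\le-r_0/2$ at almost all non-pass times $t\le t_i$. Since $|p|\le2$, every interval of length $4/r_0$ in $(-\infty,t_i]$ contains a pass time.

The data envelopes of the module and its neighbours move at speed $O(\delta)$. So at *every* $t\le t_i$, the equations of some test, except possibly $P=Q$, hold within $O(\delta)$, and

$$
|q|,\ |q^+|,\ |q^-|\ge r_0-O(\delta). \tag{16}
$$

In particular, both neighbours exist. By (5) and (12), $|q^\pm|\le\Lambda KM_{i\pm1}+O(\delta)$. The choice of $\rho$ gives

$$
M_{i\pm1}>\rho M_i . \tag{17}
$$

*Step 5: every module is leading.* Given $i$, let $j$ maximize $\rho^{|i-j|}M_j$. If $j\ne i$, then (17) at $j$ shows that its neighbour towards $i$ has a larger value. Thus $j=i$. Steps 3 and 4 therefore apply to every module, each in its own scale. No module lacks a neighbour, so the index set is $\mathbb Z$ or a ring.

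*Step 6: reading a diagram.* Let $\Theta_i$ be a continuous argument of $z/q$ in module $i$, for $t\le t_i$. By (5) and (12), $|v_m|\le K+O(\delta)$. If $m$ is the index of the test from Step 4 at time $t$, then

$$
|z/q-e^{\mathrm i\vartheta_m}|\le\nu+\nu K/r_0+O(\delta)<\tfrac1{10}.
$$

So $\Theta_i$ is well defined and lies within $\frac18$ of $\vartheta_m$ modulo $2\pi$.

The damping in (11) does not change arguments. The tested equations for $Q^\circ$ and $Z^\circ$ therefore give $\dot\Theta_i=\delta(\nu+O(\delta))\ge\delta\nu/2$. The equations for $Q^-$ and $Z^-$ allow us to choose the branches so that $\Theta_i-\Theta_{i-1}=O(\delta)$ for all sufficiently negative times.

While $\Theta_i\in[n\pi-\frac14,(n+1)\pi+\frac14]$, register $n$ is active. Thus $s_n/q$ is within $O(\delta)$ of a symbol, and by continuity this symbol is constant. Call it $\sigma(i,n)$. For each $i$ it is defined for all sufficiently negative $n$.

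At the time when $\Theta_i=n\pi$, the test satisfies (6), with $a_n=\sigma(i,n)$ and $a_{n-1}=\sigma(i,n-1)$. By (7) and (16), the ratio $s_{n-1}^-/q^-$ is within $O(\delta)$ of $a_{n-1}^-$. This ratio is the normalized register of module $i-1$, whose phase is $n\pi+O(\delta)$. So $a_{n-1}^-=\sigma(i-1,n-1)$.

Hence (2) holds, for each $i$, at all sufficiently negative $n$. A limit of translates in $n$ is a diagram. On a ring of length $N$, we have $\Theta_{i+N}=\Theta_i+2\pi k$ with one integer $k$, and $|k|\le N$. Then $\sigma(i+N,n+2k)=\sigma(i,n)$, and the limit keeps this period. ∎

## References

[1] Ö. F. İşcanlı. Length-independent stability and $L_2$-gain certificates for chains of delayed neural modules. arXiv:2610.25147, 2026.

[2] R. D'Andrea and G. E. Dullerud. Distributed control design for spatially interconnected systems. *IEEE Trans. Automat. Control* 48, 2003.

[3] A. Kharitenko. Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails. arXiv:2607.23599, 2026.

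[4] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. System Sci.* 62, 2001.

[5] M. Korda. Stability and performance verification of dynamical systems controlled by neural networks: algorithms and complexity. arXiv:2102.02273, 2021.

[6] M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

[7] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41, 2000.

[8] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.* 166, 1992.

[9] J. Kari. The nilpotency problem of one-dimensional cellular automata. *SIAM J. Comput.* 21, 1992.

[10] J. Mazoyer and I. Rapaport. Global fixed point attractors of circular cellular automata and periodic tilings of the plane: undecidability results. *Discrete Math.* 199, 1999.

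[11] T. S. Cubitt, D. Perez-Garcia and M. M. Wolf. Undecidability of the spectral gap. *Nature* 528, 2015.

[12] S. Lin. Undecidability of rapid-mixing and stability in open quantum many-body systems. arXiv:2612.12401, 2026.

[13] G. Zames and N. A. Shneydor. Dither in nonlinear systems. *IEEE Trans. Automat. Control* 21, 1976.

[14] M. Arcak and E. D. Sontag. Diagonal stability of a class of cyclic systems and its connection with the secant criterion. *Automatica* 42, 2006.

[15] M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.* 138, 1995.
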